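\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\ks}{\kappa^\star}
\newcommand{\ws}{w^\star}
\newcommand{\one}{\mathbf{1}}
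\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\tmv}{\mathcal{T}_{\mathrm{mv}}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\mzero}{\mathbf{0}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mN}{\mathbf{N}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\Raise}{\mathsf{Raise}}
\newcommand{\Balance}{\mathsf{Balance}}

\title{Structured Preconditioning at Almost the Conjugate Gradient Rate}
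\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a positive definite matrix $\mB$ and a dictionary of positive semidefinite matrices, we want the nonnegative combination of the dictionary that best preconditions $\mB$. If the best combination has relative condition number $\ks$, a linear system solve that uses it takes about $\sqrt{\ks}$ iterations. Known algorithms for finding it take about $(\ks)^2$ matrix-vector operations, or $(\ks)^{1.5}$ for diagonal scalings. We almost close this gap.

First, for every fixed $\gamma>0$, we find a $(1+\eps)$-optimal combination from any dictionary at the cost of $\tO((\ks)^{1/2+\gamma})$ matrix-vector operations and dictionary solves. As in prior work, we assume a solver for shifted combinations of the dictionary and a crude starting point. Second, we approximately solve any mixed packing and covering semidefinite program with $N$ nonzeros in $\tO(N\sqrt{\omega})$ time, provided that some feasible point exceeds the covering constraint by a factor of at most $\omega$. This gives a $(1+\eps)$-optimal row scaling of a matrix $\mA$ in $\tO(\nnz(\mA)\sqrt{\ks})$ time, a bound that Jambulapati, Li, Musco, Sidford and Tian had derived from a conjectured solver.

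Our algorithms are randomized and use exact arithmetic. The $\tO$ notation hides polylogarithmic factors and a polynomial in $1/\eps$.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Let $\mB$ be a positive definite matrix, and suppose we know a matrix $\mM$ with $\mB\preceq\mM\preceq\kappa\mB$ in which linear systems are easy to solve. The preconditioned conjugate gradient method then solves $\mB x=b$ to accuracy $\eps$ in $O(\sqrt\kappa\log\frac1\eps)$ iterations. Often we know only a family in which a good $\mM$ should lie, such as the diagonal matrices or the Laplacians supported on a given graph. The cost of searching that family then has to be added to the cost of the solve.

Jambulapati, Li, Musco, Sidford and Tian \cite{JLM20} showed that a near-optimal diagonal scaling can be found with $\tO((\ks)^{1.5})$ matrix-vector products, where $\ks$ is the best attainable condition number. They also showed that $\tO(\sqrt{\ks})$ would follow from a conjectured width-independent solver for mixed packing and covering semidefinite programs (MPC SDPs). At that rate, finding the best preconditioner would cost about as much as using it once. In this paper we reach the square-root rate for row scalings, and come within $(\ks)^{\gamma}$ of it for general dictionaries with efficient solvers. We do not use the conjecture.

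\subsection{Problem statement}

For positive semidefinite matrices $\{\mM_i\}_{i\in[n]}$ and $w\in\R^n_{\ge0}$, we write $\mM(w):=\sum_iw_i\mM_i$.

\medskip\noindent\textbf{Matrix-dictionary recovery.} This problem was formulated in \cite{JSS18,JLM23} and is discussed in Appendix A of \cite{JLM20}. We are given $\mB\succ\mzero$ and a dictionary $\{\mM_i\}$. Let $\ks$ be the least $\kappa$ for which some $w\ge0$ satisfies
\begin{equation}\label{eq:dict}
\mB\preceq\mM(w)\preceq\kappa\mB.
\end{equation}
The goal is to satisfy \eqref{eq:dict} with $\kappa\le(1+\eps)\ks$. We may multiply by $\mB$, but we have no factorization of it and no solver for it.

\medskip\noindent\textbf{Mixed packing and covering.} Given positive semidefinite families $\{\mP_i\}$ and $\{\mC_i\}$, we look for $w\ge0$ with
\begin{equation}\label{eq:mpc}
\mP(w)\preceq\id,\qquad \id\preceq\mC(w)\preceq\omega\id.
\end{equation}
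Without the last inequality this is the general MPC SDP, and every feasible MPC SDP satisfies \eqref{eq:mpc} for some finite $\omega$. The \emph{inner scaling} problem of \cite{JLM20} is the case $\mP_i=\mzero$ and $\mC_i=a_ia_i^\top$, where the $a_i$ are the rows of a matrix $\mA$ of full column rank. The least feasible $\omega$ is then $\ks_i(\mA)$, the minimum condition number of $\mA^\top\mW\mA$ over nonnegative diagonal $\mW$.

\subsection{Our contributions}

Our main result applies to an arbitrary dictionary.

\begin{theorem}[informal, see Theorem~\ref{thm:dict}]\label{thm:introdict}
Fix $\gamma>0$. Suppose that in time $\cT$ we can multiply by $\mB$, multiply through the dictionary, and solve a linear system in any $\mM(w)+\lambda\id$. Suppose also that $\mB\preceq\mM(\one)\preceq\alpha\mB$ and $\id\preceq\mB\preceq\beta\id$ for known $\alpha,\beta$. With high probability, a randomized algorithm finds $w\ge0$ with $\mB\preceq\mM(w)\preceq(1+\eps)\ks\mB$ in time
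\[
\tO\big(\cT\cdot(\ks)^{1/2+\gamma}\big).
\]
\end{theorem}

Throughout, $\tO$ hides a polynomial in $1/\eps$ and in the logarithms of the dimensions, the inverse failure probability, and $\ks,\omega,\alpha,\beta$. The polynomial may depend on $\gamma$.

The best previous bound that we know of is $\tO(\cT\cdot(\ks)^2)$ \cite[Theorem 7]{JLM23}, under essentially the same assumptions. By Theorem~\ref{thm:introdict}, we can solve $\mB x=b$ within a factor $\tO((\ks)^\gamma)$ of the time it would take if the best preconditioner in the dictionary were known. For this end-to-end task the exponent $1/2$ cannot be lowered in the matrix-vector model, even for the dictionary $\{\id\}$ \cite{DEM26,Sha26}.

When the constraints are relative to the identity, we need neither a solver nor a starting point, and the loss of $\gamma$ disappears.

\begin{theorem}[informal, see Theorem~\ref{thm:mpc}]\label{thm:intrompc}
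Suppose that \eqref{eq:mpc} is feasible, and that the matrices $\mP_i,\mC_i$, or given factorizations of them, have $N$ nonzeros in total. With high probability, a randomized algorithm satisfies \eqref{eq:mpc} up to a factor $1+\eps$ in time $\tO(N\sqrt\omega)$.
\end{theorem}

Up to the hidden factors, this is the time that the Lanczos method takes to check the covering constraint at one given point. It follows that a $(1+\eps)$-optimal inner scaling can be computed in time
\[
\tO\Big(\nnz(\mA)\sqrt{\ks_i(\mA)}\Big)
\]
(Corollary~\ref{cor:inner}). This is the conclusion of \cite[Theorem 6]{JLM20} without its assumption. We also give an application to noisy regression in their semi-random model. Given bounds on the spectrum and the risk of the hidden well-conditioned rows, we match that risk bound up to $1+\eps$ at the same square-root rate (Corollary~\ref{cor:risk}).

These results have limits. Our solver is not width-independent, so it does not prove Assumption 1 of \cite{JLM20}, and we do not obtain the average-case bounds derived there. The hidden polynomials have large degree, and we do not analyze finite precision.

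\subsection{Our techniques}

Matrix multiplicative weights, applied to the resolvent $\mR(w):=(\id+\mC(w))^{-1}$, reduces a covering constraint to polylogarithmically many problems of minimizing $\Tr(\mZ^\top\mR(w)\mZ)$ under a packing constraint. After sketching $\mZ$, the objective has the form $v^\top\mR(w)v$. Its dual is a convex problem in one vector $u$, which suggests acceleration. There are three obstacles.

\medskip\noindent\textbf{Inaccurate gradients.} A gradient of the dual is the solution of a packing SDP. Fast packing solvers have low accuracy, and accelerated methods accumulate such errors. We therefore keep the Lagrange multipliers of the packing constraint, which we call prices, as part of the iterate. For fixed prices the gradient is exact. We show that price updates need only approximate feasibility and approximate complementary slackness. The resulting errors are proportional to the price change, so they are not amplified by acceleration.

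\medskip\noindent\textbf{Expensive constraints.} In \eqref{eq:dict}, one check of the packing constraint $\mM(w)\preceq\kappa\mB$ costs about $\sqrt\kappa$ products with $\mB$. We cannot afford this in each of $\sqrt\kappa$ steps. We use a sequence of relaxations, in which level $j$ costs about $b^j$ products and is loose by a factor of about $\kappa/b^{2j}$. Level $j$ is checked once every $b^j$ steps, after the fact, and the violating weight is removed. Each removal lowers the dual objective, so little weight is removed in total. Since the dual is quadratic in $u$, it then suffices to put back a fraction of about $b^j/\sqrt\kappa$ of that weight. Nested multiplicative weights updates spread the violations over different directions, and this makes the fraction affordable.

\medskip\noindent\textbf{Overfitting.} The weights we compute depend on the sketch, so they need not be good for $\mZ$. We prove that their \emph{expectation} is always good. To estimate it from few samples, we confine the weights to a box. Averaging locates the expectation within a box of half the width, and we repeat.

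\subsection{Related work}

\noindent\textbf{Structured preconditioning.} The closest works are \cite{JSS18,JLM20} and their merged version \cite{JLM23}, which build on \cite{LS17}. The latter two make $\tO(\ks)$ calls to a packing solver. We take the problem statements, the access model, and the homotopy method of Section~\ref{ssec:dict} from them. Their algorithm for $\mB=\id$ also solves \eqref{eq:mpc} for factored input in time $\tO(N\omega^{1.5})$, by using the dictionary $\{\mC_i\oplus\omega\mP_i\}\cup\{\mzero\oplus\id\}$ with $\omega\ge1/\eps$.

\medskip\noindent\textbf{Positive semidefinite programming.} Pure packing SDPs have width-independent solvers \cite{JY11,ALO16,PTZ16,JLT20}. The extension to general covering constraints claimed in \cite{JLL20} has an error, which its authors record in the latest version. Our routine for raising prices adapts spectral filtering from robust statistics \cite{DHL19}, with a Schatten-norm potential as in \cite{JLT20,DKK22}.

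\medskip\noindent\textbf{Acceleration.} Our main loop has the form of Nesterov's method \cite{Nes83} in its linear coupling presentation \cite{AO17}. Acceleration was combined with minimization over a second block of variables in \cite{DO18}. Gradient sliding \cite{Lan16} calls oracles of different costs at different frequencies. Charging violations to a bounded energy is the idea behind width reduction \cite{CKM11,EV19}.

\section{Preliminaries}\label{sec:prelims}

\paragraph{General notation.} Inequalities, quotients and powers of vectors are entrywise, $\one$ is the all-ones vector, and $\norm{\cdot}$ is the Euclidean norm. We count exact real operations and Gaussian samples at unit cost. We assume $0<\eps\le\frac1{20}$. Each randomized subroutine is called polynomially many times with fresh randomness, so by a union bound we may assume that all calls succeed. An algorithm that exceeds its stated runtime is stopped and returns $0$.

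\paragraph{Matrices.} Matrices are in boldface, $\preceq$ is the Loewner order, $\ip{\mX}{\mY}:=\Tr(\mX^\top\mY)$, and $\oplus$ is the block-diagonal sum. The time to multiply a vector by $\mX$ is $\tmv(\mX)$. The \emph{access time} of a positive semidefinite family $\{\mN_i\}_{i\in[n]}$ is the time to compute $\mN(w)u$ and $(u^\top\mN_iu)_{i\in[n]}$ from $w$ and $u$. We take it to be at least $n$ plus the dimension. It is linear in the input size if the $\mN_i$ are given explicitly or in factored form.

\paragraph{Instances.} Both of our problems reduce to the following form.

\begin{definition}\label{def:instance}
An \emph{instance of width $\omega$} consists of positive semidefinite families $\{\mQ_i\}_{i\in[n]}$ of dimension $D$ and $\{\mC_i\}_{i\in[n]}$ of dimension $d$, and a matrix $\mH$, such that
\[
\id\preceq\mH\preceq\omega\id\qquad\text{and}\qquad\mC(w)\preceq\lmax(\mQ(w))\,\id\ \text{ for all }w\ge0.
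\]
It is \emph{isotropic} if $\mH=\omega\id$. Let $\cT$ bound $\tmv(\mH)$ and both access times. Fix $\gamma>0$, and set $\cW:=\cT\sqrt\omega$ for an isotropic instance and $\cW:=\cT\omega^{1/2+\gamma}$ otherwise. We write
\[
\mR(w):=(\id+\mC(w))^{-1},\qquad\norm{w}_\mH:=\lmax\big(\mH^{-1/2}\mQ(w)\mH^{-1/2}\big).
\]
\end{definition}

We discard indices with $\mQ_i=\mzero$, since they also have $\mC_i=\mzero$. After estimating traces by Fact~\ref{fact:jl} and rescaling the variables, we may assume $1\le\Tr\mQ_i\le2$. Then for $w\ge0$,
\begin{equation}\label{eq:normalize}
\mC_i\preceq2\id,\qquad\norm{w}_\mH\le\lmax(\mQ(w))\le2\norm{w}_1,\qquad\norm{w}_1\le\omega D\norm{w}_\mH.
\end{equation}

\paragraph{Technical facts.} A \emph{$k$-sketch} is a matrix with $k$ columns and independent $\mathcal N(0,\frac1k)$ entries.

\begin{fact}[\cite{AT11}]\label{fact:jl}
If $\mX$ is fixed and $\mG$ is a $k$-sketch with $k\ge20\eps^{-2}\log\frac2\delta$, then $\norm{\mX\mG}_F^2\in(1\pm\eps)\norm{\mX}_F^2$ with probability at least $1-\delta$.
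\end{fact}

\begin{fact}[\cite{SV14}; Fact 3 of \cite{JLM20}]\label{fact:poly}
Let $a\in\{-1,-\frac12,\frac12\}$, and let $\mu\id\preceq\mX\preceq\omega\mu\id$ for known $\mu,\omega>0$. An explicit polynomial $p$ of degree $O(\sqrt\omega\log\frac\omega\eps)$ satisfies $(1-\eps)\mX^a\preceq p(\mX)\preceq\mX^a$. If $\mzero\preceq\mX\preceq r\id$, a Taylor polynomial of degree $O(r+\log\frac1\eps)$ approximates $\exp(\mX)$ in the same sense.
\end{fact}

\begin{fact}[Matrix multiplicative weights \cite{AK07}]\label{fact:mmw}
Let $0<\eta\le1$, let $\mzero\preceq\mX_t\preceq\rho\id$ have dimension $D$, and let $\mY_t$ be $\exp(\frac\eta\rho\sum_{t'<t}\mX_{t'})$ scaled to trace one. Then
\[
\lmax\Big(\sum_t\mX_t\Big)\le(1+\eta)\sum_t\ip{\mY_t}{\mX_t}+\frac{\rho\log D}{\eta}.
\]
\end{fact}

\section{Adjusting prices}\label{sec:prices}

In this section we give the two routines through which our solver handles packing constraints. Fix a positive semidefinite family $\{\mN_i\}_{i\in[n]}$ with dimension $D'$ and access time $\cT'$. A pair $(h,\mu)$ is a \emph{price} for this family if $h_i=\ip{\mN_i}{\mY}$ and $\mu=\Tr\mY$ for some $\mY\succeq\mzero$. Prices are closed under nonnegative combinations, and
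\begin{equation}\label{eq:price}
\ip{y}{h}\le\mu\,\lmax(\mN(y))\qquad\text{for all }y\ge0.
\end{equation}

\begin{lemma}\label{lem:sketchprice}
Let $\mY\succeq\mzero$ be nonzero, and let $\mE$ be symmetric with $(1-\frac\eps4)\mY\preceq\mE^2\preceq\mY$. In time $\tO(\cT'+\tmv(\mE))$ we can compute a price $(p,1)$ that, with high probability, satisfies $(1+\eps)p_i\ge\ip{\mN_i}{\mY}/\Tr\mY$ for all $i$.
\end{lemma}
\begin{proof}
Take the price defined by $\mE\mG\mG^\top\mE/\norm{\mE\mG}_F^2$, where $\mG$ is a sketch. Apply Fact~\ref{fact:jl} with accuracy $\eps/4$ to $\mE$ and to each $\mN_i^{1/2}\mE$.
\end{proof}

Fix an integer $q\ge1/\eps$ and a list of pairs of vectors $(g^t,s^t)_{t\in I}$. Suppose that $0\le g^t_i\le U$, $s^t_i\ge1/U$ and $\Tr\mN_i\le U$, where $U\ge2$ and $q\log U=\tO(1)$. For $h\ge0$ define
\[
\psi(h):=\frac1{q|I|}\sum_{t\in I}\sum_{i\in[n]}\frac{(g^t_i)^q}{(s^t_i+h_i)^{q-1}},\qquad
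x(h):=\frac1{|I|}\sum_{t\in I}\Big(\frac{g^t}{s^t+h}\Big)^q .
\]
The function $\psi$ is convex with gradient $-\frac{q-1}qx(h)$, and $x(h)$ is nonincreasing in $h$. Put $\Lambda:=nU^{2q+1}$, so that $\log\Lambda=\tO(1)$.

The first routine raises the price until $x(h)$ is nearly feasible. The decrease of $\psi$ pays for the increase.

\begin{lemma}\label{lem:raise}
With high probability, an algorithm $\Raise$ returns in time $\tO(\cT'+n|I|)$ a price $(h,\mu)$ with
\[
\lmax(\mN(x(h)))\le1+\eps\qquad\text{and}\qquad\psi(0)-\psi(h)\ge\tfrac{q-1}q\,\mu.
\]
\end{lemma}
\begin{proof}
Let $\eps':=\eps/5$, and let $r$ be the least odd integer with $r\ge2\log(2D')/\eps'$. Start from $(h,\mu)=(0,0)$ and repeat the following round. Let $\mX:=\mN(x(h))$, and stop if $\mX=\mzero$. Compute $p$ by Lemma~\ref{lem:sketchprice} with accuracy $\eps'$, for $\mY=\mX^{r-1}$ and $\mE=\mX^{(r-1)/2}$. Let $\varphi(\sigma):=\ip{p}{x(h+\sigma p)}$. If $\varphi(0)>1+\eps'$, find $\sigma>0$ with $1\le\varphi(\sigma)\le1+\eps'$, and add $\sigma(p,1)$ to $(h,\mu)$.

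To find $\sigma$, note that $\varphi$ is nonincreasing and that $p_i\le U$. Termwise comparison gives
\[
(1+U^2\sigma)^{-q}\varphi(0)\le\varphi(\sigma)\le\Lambda/\sigma,\qquad\varphi(a\sigma)\ge a^{-q}\varphi(\sigma)\ \text{ for }a\ge1.
\]
So bisection on $\log\sigma$ over $\sigma\in[\eps'/(2qU^2),\Lambda]$ needs $\tO(1)$ evaluations. By convexity, the update lowers $\psi$ by at least $\frac{q-1}q\sigma\varphi(\sigma)\ge\frac{q-1}q\sigma$. This proves the second claim.

Let $\mX'$ be the value of $\mX$ after the round. Then $\mzero\preceq\mX'\preceq\mX$ and $\ip{\mX^{r-1}}{\mX'}\le(1+\eps')^2\Tr\mX^{r-1}$. If $e$ is a unit eigenvector of $\mX'$ with eigenvalue $\lambda$, Jensen's inequality gives $e^\top\mX^{r-1}e\ge(e^\top\mX e)^{r-1}\ge\lambda^{r-1}$. Hence, writing $\norm\cdot_r$ for the Schatten norm,
\[
\norm{\mX'}_r^r\le\ip{\mX^{r-1}}{\mX'}\le(1+\eps')^2(D')^{1/r}\norm{\mX}_r^{r-1}\le(1+\eps')^3\norm{\mX}_r^{r-1}.
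\]
Each round therefore replaces the ratio $\norm{\mX}_r/(1+\eps')^3$ by at most its $(1-\frac1r)$-th power. The ratio is initially at most $\Lambda$. After $O(r\log\frac{\log\Lambda}\eps)$ rounds we have $\lmax(\mX)\le(1+\eps')^4\le1+\eps$.
\end{proof}

A price added early in $\Raise$ may be unnecessary by the end. The second routine removes this excess.

\begin{lemma}\label{lem:balance}
Let $|I|=1$ and $0<\nu<1$, with $\log\frac1\nu=\tO(1)$. With high probability, an algorithm $\Balance$ returns in time $\tO(\cT')$ a price $(h,\mu)$ with
\[
\lmax(\mN(x(h)))\le1+\eps\qquad\text{and}\qquad\ip{x(h)}{h}\ge(1-\eps)\mu-\nu.
\]
\end{lemma}
\begin{proof}
To \emph{raise} a price $(h,\mu)$, call $\Raise$ with $s+h$ in place of $s$ and add its output to $(h,\mu)$. The algorithm first raises $(0,0)$. While the second inequality fails, it multiplies $(h,\mu)$ by $1-\frac\eps{2q}$ and raises the result. We only need to bound the number of iterations.

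Let $\cJ(h,\mu):=\frac q{q-1}\psi(h)+\mu$. This function is convex and nonnegative, it starts at most $\Lambda$, and raising does not increase it. If the second inequality fails, then $\mu\ge\nu$ and $\ip{x(h)}h<(1-\eps)\mu$. The shrunken vector $h'$ satisfies $x(h')\le x(h)/(1-\frac\eps2)$. By convexity, shrinking changes $\cJ$ by at most
\[
\frac\eps{2q}\big(\ip{x(h')}{h}-\mu\big)\le-c\mu,\qquad\text{where }c:=\frac{\eps^2}{4q}.
\]

Suppose that the inequality fails at successive raised prices $(h_0,\mu_0),\dots,(h_{2K},\mu_{2K})$. For $k<l$, convexity and \eqref{eq:price} give
\[
c\sum_{k\le j<l}\mu_j\le\cJ(h_k,\mu_k)-\cJ(h_l,\mu_l)\le\ip{x(h_k)}{h_l-h_k}+\mu_k-\mu_l\le\mu_k+\eps\mu_l.
\]
So the sums $\Sigma_a:=\sum_{|j-K|\le a}\mu_j$ satisfy $\Sigma_{a+1}\ge(1+c)\Sigma_a$ for $0\le a<K$. Since $\Sigma_0\ge\nu$ and $c\Sigma_K\le\Lambda$, we get $K=O(\frac1c\log\frac\Lambda{c\nu})=\tO(1)$.
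\end{proof}

\section{Covering a single vector}\label{sec:single}

In this section we give the accelerated method on which all of our results rest.

\begin{proposition}\label{prop:single}
Consider an instance of width $\omega$ and a vector $v\in\R^d$. Suppose that some $\ws\ge0$ has $\norm{\ws}_\mH\le1$ and $v^\top\mR(\ws)v\le1$. In time $\tO(\cW)$ we can find $w\ge0$ such that, with probability at least $1-\delta$,
\[
\norm{w}_\mH\le1+\eps\qquad\text{and}\qquad v^\top\mR(w)v\le1+\eps.
\]
\end{proposition}

\subsection{The potential}

Let $q$ be the least integer $q\ge1/\eps$ for which
\[
\zeta:=(1+\eps)^{1-q}\le\frac1{4nq\omega D}.
\]
Then $20\le q=\tO(1)$ and $4n\zeta\le\eps$. Let $g_i(u):=u^\top\mC_iu$ and $s_0:=\frac{\eps}{\omega D}\one$.

A \emph{state} is a triple $\xi=(u,s,m)\in\R^d\times\R^n\times\R$ with $s\ge s_0$ and $\ip{\ws}{s}\le m$. The states form a convex set, which contains every $(u,s_0,\eps)$ by \eqref{eq:normalize}. For a state $\xi$ define
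\[
w(\xi):=\Big(\frac{g(u)}s\Big)^{q-1},\qquad x(\xi):=\Big(\frac{g(u)}s\Big)^{q},\qquad\Psi(\xi):=\frac1q\sum_{i}\frac{g_i(u)^q}{s_i^{q-1}},
\]
and the potential
\[
\Phi(\xi):=\Psi(\xi)+(1-2\eps)m+\norm u^2-2v^\top u.
\]
Note that $q\Psi(\xi)=\ip{w(\xi)}{g(u)}=\ip{x(\xi)}s$. Considering separately the coordinates with $g_i(u)/s_i\ge1/(1+\eps)$ and the others gives
\begin{equation}\label{eq:wx}
w(\xi)\le(1+\eps)x(\xi)+\zeta\one.
\end{equation}

The function $g^q/s^{q-1}$ is jointly convex and nondecreasing in $g\ge0$, so $\Phi$ is convex. Its tangent at a state $\hat\xi=(\hat u,\hat s,\hat m)$ is the affine function
\begin{equation}\label{eq:tangent}
(u,s,m)\mapsto\cL(u)-\tfrac{q-1}q\langle x(\hat\xi),s\rangle+(1-2\eps)m,
\end{equation}
where
\begin{equation}\label{eq:model}
\cL(u):=2\hat u^\top u-\norm{\hat u}^2+\sum_iw_i(\hat\xi)\big(2\hat u^\top\mC_iu-g_i(\hat u)\big)-2v^\top u.
\end{equation}

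\begin{lemma}\label{lem:lower}
Every state has $\Phi(\xi)\ge-1-4\eps$. If $\Phi(\xi)\le\eps$, then $\norm u\le3$.
\end{lemma}
\begin{proof}
In each coordinate, $g_i\le(1+\eps)s_i+\zeta g_i^q/s_i^{q-1}$. Since $\norm{\ws}_1\le\omega D$, it follows that $\ip{\ws}{g(u)}\le(1+\eps)m+\Psi(\xi)$. Let $a:=(u^\top(\id+\mC(\ws))u)^{1/2}\ge\norm u$. By Cauchy--Schwarz, $v^\top u\le a$. Thus $\Phi(\xi)\ge(1-3\eps)a^2-2a$, which implies both claims.
\end{proof}

The potential is not globally smooth. However, a gradient step makes the usual progress if we raise $s$ along with it. We prove the following lemma in Appendix~\ref{app:deferred}.

\begin{lemma}\label{lem:step}
Let $L:=10q^2\omega$, and let $\xi=(u,s,m)$ be a state with $\mQ(x(\xi))\preceq(1+\eps)\omega\id$. Put $y:=-\frac1{2L}\nabla_u\Phi(\xi)$. Then
\[
\xi^+:=\big(u+y,\ s+8q^2g(y),\ m+8q^2\omega\norm y^2\big)
\]
is a state, and $\Phi(\xi^+)\le\Phi(\xi)-\frac1{4L}\norm{\nabla_u\Phi(\xi)}^2$.
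\end{lemma}

\subsection{The algorithm}

\paragraph{Levels.} For an isotropic instance, set $J:=0$ and $b:=1$. This simpler case suffices for Theorem~\ref{thm:intrompc}. Otherwise, set $J:=\lceil1/\gamma\rceil$ and $b:=\lceil\omega^{1/(2J)}\rceil$.

Let $\mH_0:=\omega\id$ and $\mH_J:=\mH$, and let $\mH_j:=\mH+\omega b^{-2j}\id$ for $0<j<J$. Then $\mH\preceq\mH_j$, the condition number of $\mH_j$ is at most $2b^{2j}$, and $\mH_{j-1}\preceq2b^2\mH_j$. Let $\mK_0:=\omega^{-1/2}\id$. For $j\ge1$, use Fact~\ref{fact:poly} to choose a polynomial $\mK_j$ in $\mH$, of degree $\tO(b^j)$, with $(1+\eps)^{-1}\mH_j^{-1}\preceq\mK_j^2\preceq\mH_j^{-1}$.

The \emph{level-$j$ family} is $\{\mK_j\mQ_i\mK_j\}_{i\in[n]}$. Its access time is $\tO(b^j\cT)$. For $y\ge0$, write $\norm y_{(j)}:=\lmax(\mK_j\mQ(y)\mK_j)$. Then
\begin{equation}\label{eq:levels}
\norm{\ws}_{(j)}\le1,\qquad\norm y_{(j)}\le2\norm y_1,\qquad\norm y_{(j)}\le3b^2\norm y_{(j-1)},\qquad\norm y_\mH\le(1+\eps)\norm y_{(J)}.
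\end{equation}

\paragraph{Parameters.} Set
\[
\Gamma:=2+3\log D,\qquad\tau:=\min\Big\{\frac1{\sqrt L},\ \frac{\eps^2}{6J^2q\,\Gamma^Jb^{J+1}}\Big\},\qquad c_j:=\frac{2Jq\,b^j\tau}\eps,
\]
where the second term in the minimum is omitted if $J=0$. Let $T$ be the least multiple of $b^J$ with $\tau T\ge1/\eps$. A \emph{level-$j$ window} is a set of times $\{kb^j+1,\dots,(k+1)b^j\}\subseteq[T]$ with $k$ an integer.

For each time $t$, the algorithm creates states $\xi_t^{(0)},\dots,\xi_t^{(J)}$ with a common first component $\hat u_t$. The state $\xi^{(j)}_t$ is created at the end of the level-$j$ window containing $t$. We write $x^{(j)}_t:=x(\xi^{(j)}_t)$ and $w^{(j)}_t:=w(\xi^{(j)}_t)$, and we let $\bar x^{(j)}_I$ be the average of $x^{(j)}_t$ over $t\in I$.

\paragraph{Linear constraints.} For each pair $0\le a<j\le J$ we maintain a price $(p^{a,j},1)$ for the level-$j$ family. Consider a level-$j$ window made of the level-$(j-1)$ windows $I_1,\dots,I_b$. At the start of $I_k$, we compute $p^{a,j}$ by Lemma~\ref{lem:sketchprice} for
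\begin{equation}\label{eq:nested}
\mY=\exp\Big(\frac1{\rho_{a,j}}\sum_{l<k}\mK_j\mQ\big(\bar x^{(a)}_{I_l}\big)\mK_j\Big),\qquad\rho_{a,j}:=6b^2(\Gamma b)^{j-1-a}.
\end{equation}
We keep it fixed during $I_k$. The \emph{current family} is
\[
\mN_i:=\omega^{-1}\mQ_i\oplus\diag\big(p^{a,j}_i:0\le a<j\le J\big).
\]
It has access time $O(\cT)$, and $\mN(\ws)\preceq\id$ by \eqref{eq:price} and \eqref{eq:levels}.

\begin{algorithm}[ht]
\caption{$\mathsf{CoverVector}(\{\mQ_i\},\{\mC_i\},\mH,v,\eps)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\xi_0\gets(0,s_0,\eps)$, \ $z_0\gets0$
\FOR{$t=1,\dots,T$}
\STATE $(\hat u_t,s,m)\gets(1-\tau)\xi_{t-1}+\tau(z_{t-1},s_0,\eps)$\label{line:mix}
\STATE $(h,\mu)\gets\Balance$ on $(g(\hat u_t),s)$, for the current family and $\nu=\eps\tau$\label{line:balance}
\STATE $\xi^{(0)}_t\gets(\hat u_t,s+h,m+\mu)$, \ $\nabla_t\gets\nabla_u\Phi(\xi^{(0)}_t)$
\STATE $z_t\gets$ projection of $z_{t-1}-\frac1{4L\tau}\nabla_t$ onto the unit ball\label{line:mirror}
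\FOR{$j=1,\dots,J$ such that a level-$j$ window $I$ ends at $t$}
\STATE $(h,\mu)\gets\Raise$ on the pairs $(g(u),s)$ of the states $\{\xi^{(j-1)}_{t'}\}_{t'\in I}$, for the level-$j$ family\label{line:raise}
\STATE $\xi^{(j)}_{t'}\gets\xi^{(j-1)}_{t'}+(0,h,\mu)$ for all $t'\in I$\label{line:new}
\ENDFOR
\STATE $\xi_t\gets$ a minimizer of $\Phi$ among $\xi_{t-1}$, $(\xi^{(0)}_t)^+$, and the states created on Line~\ref{line:new} at time $t$\label{line:best}
\ENDFOR
\RETURN $w:=\frac1T\sum_{t=1}^T\big(w^{(J)}_t+\sum_{j=1}^Jc_jw^{(j-1)}_t\big)$
\end{algorithmic}
\end{algorithm}

Our method is Algorithm~\ref{alg:main}. Every family it uses is feasible for $\ws$, so by \eqref{eq:price} and Lemma~\ref{lem:step} every triple it forms is a state. The vectors $x^{(j)}_t$ and $w^{(j)}_t$ are nonincreasing in $j$.

The values $\Phi_t:=\Phi(\xi_t)$ are nonincreasing, and $\Phi_0\le\eps$. Lemma~\ref{lem:lower} therefore gives $\Phi_0-\Phi_T\le2$ and $\norm{\hat u_t}\le3$. In particular, the hypotheses of Section~\ref{sec:prices} hold with $U=O(\omega D/\eps)$. Finally, define
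\[
\Delta_t:=\Phi(\xi^{(0)}_t)-\Phi_t,\qquad\Delta:=\sum_{t=1}^T\Delta_t.
\]
By Line~\ref{line:balance} and Lemma~\ref{lem:step}, $\Delta_t\ge\frac1{4L}\norm{\nabla_t}^2$.

\subsection{The covering guarantee}

Let $\cL_t$ be the function \eqref{eq:model} at $\hat\xi=\xi_t^{(0)}$. It is affine, with gradient $\nabla_t$.

\begin{lemma}\label{lem:agd}
For every $u$ with $\norm u\le1$, we have $\tau\sum_{t=1}^T\cL_t(u)\ge\frac\Delta2-4-(1+6\eps)\tau T$.
\end{lemma}
\begin{proof}
Evaluate the tangent \eqref{eq:tangent} at the point formed on Line~\ref{line:mix}. By Lemma~\ref{lem:balance} and $q\ge1/\eps$, its value is
\[
\Phi(\xi^{(0)}_t)+\tfrac{q-1}q\langle x^{(0)}_t,h\rangle-(1-2\eps)\mu\ \ge\ \Phi(\xi^{(0)}_t)-\eps\tau.
\]
The tangent is at most $\Phi_{t-1}$ at $\xi_{t-1}$, by convexity. It is at most $\cL_t(z_{t-1})+\eps$ at $(z_{t-1},s_0,\eps)$. Hence
\[
\Phi_t+\Delta_t\le(1-\tau)\Phi_{t-1}+\tau\cL_t(z_{t-1})+2\eps\tau.
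\]
Summing over $t$ and using Lemma~\ref{lem:lower} gives
\[
\Delta-2\le(1+6\eps)\tau T+\tau\sum_t\cL_t(z_{t-1}).
\]
Line~\ref{line:mirror} is projected gradient descent from $z_0=0$ with step size $\frac1{4L\tau}$. Its standard regret bound is
\[
\tau\sum_t\big(\cL_t(z_{t-1})-\cL_t(u)\big)\le2L\tau^2+\frac1{8L}\sum_t\norm{\nabla_t}^2\le2+\frac\Delta2.
\]
The last two displays prove the lemma.
\end{proof}

Next we bound the weight removed at each level. Let $e_{t,j}:=\langle w^{(j-1)}_t-w^{(j)}_t,g(\hat u_t)\rangle\ge0$.

\begin{lemma}\label{lem:removed}
For $1\le j\le J$, we have $\sum_{t=1}^Te_{t,j}\le\frac{qb^j}\eps(2+\Delta)$.
\end{lemma}
\begin{proof}
Consider a level-$j$ window $I=\{t_0+1,\dots,t_1\}$. Line~\ref{line:new} lowers the average of $\Psi$ over $I$ by exactly $E:=\frac1{qb^j}\sum_{t\in I}e_{t,j}$. Lemma~\ref{lem:raise} gives $E\ge(1-\eps)\mu$. So the average of $\Phi$ drops by $E-(1-2\eps)\mu\ge\eps E$.

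The same calculation shows that the lower levels did not increase this average. Before the drop it was therefore at most
\[
\frac1{|I|}\sum_{t\in I}(\Phi_t+\Delta_t)\le\Phi_{t_0}+\sum_{t\in I}\Delta_t.
\]
After the drop it is at least $\Phi_{t_1}$, by Line~\ref{line:best}. Thus $\eps E\le\Phi_{t_0}-\Phi_{t_1}+\sum_{t\in I}\Delta_t$. Now sum over the level-$j$ windows.
\end{proof}

\begin{lemma}\label{lem:cover}
The output satisfies $v^\top\mR(w)v\le(1+6\eps)^2$.
\end{lemma}
\begin{proof}
In \eqref{eq:model}, split the weights as $w^{(0)}_t=w^{(J)}_t+\sum_{j=1}^J(w^{(j-1)}_t-w^{(j)}_t)$. On the first part, bound $2\hat u_t^\top\mC_iu-g_i(\hat u_t)$ by $g_i(u)$. On the $j$-th difference, bound it by $c_jg_i(u)+g_i(\hat u_t)/c_j$. Also, $2\hat u_t^\top u-\norm{\hat u_t}^2\le\norm u^2$. This gives
\[
\tau\sum_t\cL_t(u)\le\tau T\big(u^\top(\id+\mC(w))u-2v^\top u\big)+\sum_{j=1}^J\frac\tau{c_j}\sum_te_{t,j}.
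\]
By Lemma~\ref{lem:removed} and the choice of $c_j$, the last term is at most $1+\frac\Delta2$. Combining with Lemma~\ref{lem:agd}, the terms in $\Delta$ cancel, and for all $\norm u\le1$,
\[
u^\top(\id+\mC(w))u-2v^\top u\ge-1-6\eps-\frac5{\tau T}\ge-1-11\eps.
\]
If $f:=v^\top\mR(w)v$ is positive, take $u=\mR(w)v/\sqrt f$. This vector has norm at most one, and the left side equals $1-2\sqrt f$.
\end{proof}

\subsection{The packing guarantee}

By \eqref{eq:levels}, moving up one level can increase a norm by a factor of order $b^2$. The linear constraints reduce this loss to $\Gamma b$.

\begin{lemma}\label{lem:nested}
For $0\le a\le j\le J$ and every level-$j$ window $I$, we have $\lVert\bar x^{(a)}_I\rVert_{(j)}\le2(\Gamma b)^{j-a}$. For $j=a$ the bound is $1+\eps$. Moreover, the exponent in \eqref{eq:nested} always has norm at most $1+\log D$.
\end{lemma}
\begin{proof}
We use induction on $j$. The case $j=a$ is guaranteed by Line~\ref{line:balance} if $a=0$, and by Line~\ref{line:raise} otherwise.

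For $j>a$, let $\mX_k:=\mK_j\mQ(\bar x^{(a)}_{I_k})\mK_j$, where $I_1,\dots,I_b$ are the subwindows of $I$. The induction hypothesis and \eqref{eq:levels} give $\mX_k\preceq\rho_{a,j}\id$. For $t\in I_k$, Line~\ref{line:balance} ensures
\[
\langle p^{a,j},x^{(a)}_t\rangle\le\langle p^{a,j},x^{(0)}_t\rangle\le1+\eps.
\]
By Lemma~\ref{lem:sketchprice}, the matrix \eqref{eq:nested} therefore satisfies $\ip{\mY}{\mX_k}/\Tr\mY\le(1+\eps)^2\le2$. Fact~\ref{fact:mmw} with $\eta=1$ shows that every partial sum of the $\mX_k$ has norm at most $4b+\rho_{a,j}\log D$. This bounds the exponent. Dividing by $b$ gives
\[
\lVert\bar x^{(a)}_I\rVert_{(j)}\le4+6b(\Gamma b)^{j-1-a}\log D\le2(\Gamma b)^{j-a}.\qedhere
\]
\end{proof}

\subsection{Putting it all together}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
The set $[T]$ is a union of level-$J$ windows, and $\norm{\zeta\one}_{(J)}\le\eps$. By Lemma~\ref{lem:nested}, \eqref{eq:wx} and the choice of $\tau$,
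\[
\norm w_{(J)}\le(1+\eps)^2+\eps+\sum_{j=1}^J3c_j(\Gamma b)^{J-j+1}\le(1+\eps)^2+2\eps.
\]
Hence $\norm w_\mH\le1+7\eps$. Together with Lemma~\ref{lem:cover}, this proves correctness after dividing $\eps$ by a constant.

A call to $\Balance$ and a gradient step take $\tO(\cT)$ time. At level $j$, the call to $\Raise$ and the evaluation of the new states take $\tO(b^j\cT)$ time, once every $b^j$ steps. By Fact~\ref{fact:poly} and the last claim of Lemma~\ref{lem:nested}, updating $p^{a,j}$ takes $\tO(b^j\cT)$ time, once every $b^{j-1}$ steps. The total is $\tO(bT\cT)$. If $J=0$, then $bT=\tO(\sqrt\omega)$. Otherwise $bT=\tO(b^{J+2})=\tO(\omega^{1/2+1/J})$, and $1/J\le\gamma$.
\end{proof}

\section{Covering a matrix}\label{sec:matrix}

In this section we pass from one vector to a trace objective, and then to a semidefinite constraint. For a matrix $\mZ$ with $d$ rows and a $k$-sketch $\mG$, define
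\[
f(w):=\Tr\big(\mZ^\top\mR(w)\mZ\big),\qquad f_\mG(w):=\Tr\big(\mG^\top\mZ^\top\mR(w)\mZ\mG\big).
\]
Both are nonincreasing in $w$. If we stack the columns of $\mZ\mG$ into one vector and replace $\mC_i$ by $\id_k\otimes\mC_i$, then $f_\mG$ has the form treated in Proposition~\ref{prop:single}.

\subsection{Averaging over the sketch}

\begin{lemma}\label{lem:mean}
Let $k\ge20\eps^{-2}\log\frac{6n}\eps$. Let $\hat w\ge0$ be a bounded random vector, which may depend on $\mG$ in any way. If $f_\mG(\hat w)\le\theta$ with probability at least $1-\eps$, where $\theta>0$, then $f(\E\hat w)\le e^{6\eps}\theta$.
\end{lemma}
\begin{proof}
Let $\bar w:=\E\hat w$, $\mR:=\mR(\bar w)$ and $\mV:=\mZ\mG$. The function
\[
A(w):=\Tr\big(\mZ^\top\mR(\id+\mC(w))\mR\mZ\big)
\]
is affine and nonnegative on $w\ge0$, and $A(\bar w)=f(\bar w)$. The $n+2$ matrices $\mR^{1/2}\mZ$, $\mR\mZ$ and $\mC_i^{1/2}\mR\mZ$ are not random. By Fact~\ref{fact:jl}, with probability at least $1-\eps$,
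\[
\ip{\mV}{\mR\mV}\ge(1-\eps)f(\bar w)\quad\text{and}\quad\ip{\mR\mV}{(\id+\mC(w))\mR\mV}\le(1+\eps)A(w)\ \text{ for all }w\ge0.
\]
Cauchy--Schwarz gives $\ip{\mV}{\mR\mV}^2\le f_\mG(\hat w)\ip{\mR\mV}{(\id+\mC(\hat w))\mR\mV}$. So with probability at least $1-2\eps$ we have $(1+\eps)\theta A(\hat w)\ge(1-\eps)^2f(\bar w)^2$. Taking expectations,
\[
f(\bar w)=\E A(\hat w)\ge\frac{(1-2\eps)(1-\eps)^2}{(1+\eps)\theta}f(\bar w)^2\ge\frac{f(\bar w)^2}{e^{6\eps}\theta}.\qedhere
\]
\end{proof}

\subsection{Shrinking the box}

\begin{proposition}\label{prop:trace}
Consider an instance of width $\omega$, a matrix $\mZ$ and a number $\theta>0$. Suppose that some $\ws\ge0$ has $\norm{\ws}_\mH\le1$ and $f(\ws)\le\theta$. In time $\tO(\cW+\tmv(\mZ))$ we can find $w\ge0$ such that, with probability at least $1-\delta$,
\[
\norm w_\mH\le1+\eps\qquad\text{and}\qquad f(w)\le(1+\eps)\theta.
\]
\end{proposition}
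\begin{proof}
Let $K:=\lceil\log_2(4n\omega D/\eps)\rceil$ and $\eta:=\eps/(24K)$. We maintain $\ell\in\R^n_{\ge0}$ and numbers $\rho,\lambda$ with the following invariant:
\begin{equation}\label{eq:box}
\text{some }w^\circ\text{ with }\ell\le w^\circ\le\ell+\rho\one\text{ satisfies }\norm{w^\circ}_\mH\le\lambda\text{ and }f(w^\circ)\le\lambda\theta.
\end{equation}
By \eqref{eq:normalize}, it holds for $(\ell,\rho,\lambda)=(0,\omega D,1)$. Each round will halve $\rho$ and multiply $\lambda$ by $e^{8\eta}$. After $K$ rounds, $\lambda\le1+\frac\eps2$ and $\norm{\rho\one}_\mH\le\frac\eps2$, so we can return $\ell+\rho\one$. We describe one round, conditioned on the earlier ones.

\medskip\noindent\textbf{One sample.} Introduce variables $(a,z)\in\R_{\ge0}\times\R^n_{\ge0}$ that represent the weights $a\ell+\rho z$. Define
\begin{gather*}
\mQ'(a,z):=\mQ(a\ell+\rho z)\oplus\lambda\omega\diag(a,z),\qquad\mC'(a,z):=\id_k\otimes\mC(a\ell+\rho z),\\
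\mH':=\lambda(\mH\oplus\omega\id).
\end{gather*}
This is an instance of width $\lambda\omega$ with access time $O(k\cT)$. It is isotropic if the original instance is.

Let $\delta':=\eta/(16n\omega D)$. Choose $k=\tO(1)$ large enough for Fact~\ref{fact:jl} with parameters $(\eta,\delta')$ and for Lemma~\ref{lem:mean} with accuracy $\eta$. Draw a $k$-sketch $\mG$, and let $v$ be the stacked columns of $\mZ\mG/\sqrt{(1+\eta)\lambda\theta}$. With probability at least $1-\delta'$ we have $f_\mG(w^\circ)\le(1+\eta)\lambda\theta$. In that event, the point $(1,(w^\circ-\ell)/\rho)$ satisfies the hypothesis of Proposition~\ref{prop:single}.

Run that algorithm with parameters $(\eta,\delta')$, and clip its output to $[0,2]^{n+1}$. Call the result $(\hat a,\hat z)$, and put $\hat w:=\hat a\ell+\rho\hat z$. With probability at least $1-2\delta'$ the clipping has no effect, and
\[
\norm{\hat w}_\mH\le(1+\eta)\lambda,\qquad f_\mG(\hat w)\le(1+\eta)^2\lambda\theta.
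\]
We always have $\norm{\hat w}_\mH\le2\lambda+4n\rho\le8n\omega D$. Let $(\bar a,\bar z):=\E(\hat a,\hat z)$ and $\bar w:=\E\hat w$. By convexity and Lemma~\ref{lem:mean},
\begin{equation}\label{eq:meangood}
\norm{\bar w}_\mH\le(1+2\eta)\lambda,\qquad f(\bar w)\le e^{8\eta}\lambda\theta.
\end{equation}

\medskip\noindent\textbf{The new box.} Average $O(\eta^{-2}\log\frac{nK}\delta)$ independent samples. By Hoeffding's inequality, with probability at least $1-\delta/(2K)$ the average $(\tilde a,\tilde z)$ is within $\eta$ of $(\bar a,\bar z)$ in every coordinate. Set
\[
\ell':=(\tilde a+\eta)\ell+\rho\max\{\tilde z-\eta\one,0\}.
\]
The point $w':=(\tilde a+\eta)\ell+\rho\bar z$ lies between $\ell'$ and $\ell'+2\eta\rho\one$. It also lies between $\bar w$ and $\bar w+2\eta\ell$. By \eqref{eq:meangood} and $\norm\ell_\mH\le\lambda$, it witnesses \eqref{eq:box} for $(\ell',\rho/2,e^{8\eta}\lambda)$.
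\end{proof}

\subsection{Putting it all together}

\begin{theorem}\label{thm:core}
Consider an instance of width $\omega$ and a symmetric matrix $\mF$ with $\mF^2\preceq\chi\id$, for a known $\chi\ge1$. There is an algorithm with runtime $\poly(\chi)\cdot\tO(\cW+\tmv(\mF))$ that, with probability at least $1-\delta$, either returns $w\ge0$ with
\[
\mQ(w)\preceq(1+\eps)\mH\qquad\text{and}\qquad\mF^2\preceq(1+\eps)(\id+\mC(w)),
\]
or correctly reports that no $\ws\ge0$ has $\mQ(\ws)\preceq\mH$ and $\mF^2\preceq\id+\mC(\ws)$.
\end{theorem}
\begin{proof}
Note that $\mF^2\preceq c(\id+\mC(w))$ is equivalent to $\mF\mR(w)\mF\preceq c\id$. Suppose first that $\ws$ exists. Let $\eta$ be a small constant multiple of $\eps$, and let $T:=\lceil\chi\eta^{-2}\log(2d)\rceil$. For $t=1,\dots,T$, do the following.
\begin{enumerate}
\item Let $\mS_t:=\frac\eta\chi\sum_{t'<t}\mX_{t'}$. Choose a polynomial $\mE_t$ in $\mS_t$ with $(1-\eta)\exp(\mS_t)\preceq\mE_t^2\preceq\exp(\mS_t)$.
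\item Use Fact~\ref{fact:jl} to find $\theta_t$ with $\Tr\mE_t^2\le\theta_t\le(1+\eta)\Tr\mE_t^2$.
\item Compute $w_t$ by Proposition~\ref{prop:trace} with $\mZ=\mF\mE_t$, $\theta=\theta_t$ and accuracy $\eta$. Its hypothesis holds because $\mF\mR(\ws)\mF\preceq\id$.
\item Choose a polynomial $\widetilde\mR_t$ in $\mC(w_t)$ with $(1-\eta)\mR(w_t)\preceq\widetilde\mR_t\preceq\mR(w_t)$. Set $\mX_t:=\mF\widetilde\mR_t\mF$.
\end{enumerate}
These matrices are only applied to vectors. Since $\mC(w_t)\preceq2\omega\id$, Fact~\ref{fact:poly} gives $\widetilde\mR_t$ degree $\tO(\sqrt\omega)$. Since $\mzero\preceq\mX_t\preceq\chi\id$, it gives $\mE_t$ degree $\tO(\chi)$. This proves the runtime bound.

Let $\mY_t$ be $\exp(\mS_t)$ scaled to trace one. Step 3 ensures $\ip{\mY_t}{\mX_t}\le(1+\eta)^2/(1-\eta)$. By Fact~\ref{fact:mmw} and the operator convexity of the inverse, $w:=\frac1T\sum_tw_t$ satisfies
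\[
\mF\mR(w)\mF\preceq\frac1T\sum_t\mF\mR(w_t)\mF\preceq\frac1{(1-\eta)T}\sum_t\mX_t\preceq(1+O(\eta))\id.
\]
So both $\norm w_\mH$ and $\lmax(\mF\mR(w)\mF)$ are at most $1+\frac\eps4$.

In general, we run this procedure within its time bound and then test the output. Using Fact~\ref{fact:poly} and the power method \cite{MM15}, estimate $\norm w_\mH$ within a factor $1\pm\frac\eps8$. Report infeasibility if the estimate exceeds $1+\frac\eps2$. Otherwise $\mC(w)\preceq2\omega\id$, and we test $\lmax(\mF\mR(w)\mF)$ in the same way. A vector that passes both tests is a correct output, and both tests pass if $\ws$ exists.
\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Mixed packing and covering}

\begin{theorem}\label{thm:mpc}
Let the positive semidefinite families $\{\mP_i\}$ and $\{\mC_i\}$ have access time $\cT$, and let $\omega\ge1$. There is an algorithm with runtime $\tO(\cT\sqrt\omega)$ that, with probability at least $1-\delta$, either correctly reports that \eqref{eq:mpc} is infeasible or returns $w\ge0$ with
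\[
\mP(w)\preceq(1+\eps)\id,\qquad\id\preceq\mC(w)\preceq(1+\eps)\omega\id.
\]
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:core} with $\mQ_i=\omega\mP_i\oplus\mC_i$, $\mH=\omega\id$ and $\mF=\sqrt2\,\id$. Its output has $\mC(w)\succeq\frac{1-\eps}{1+\eps}\id$. Rescale $w$, and divide $\eps$ by a constant.
\end{proof}

\begin{corollary}\label{cor:inner}
Let $\mA$ have full column rank and no zero rows. With probability at least $1-\delta$, in time $\tO(\nnz(\mA)\sqrt{\ks_i(\mA)})$ we can find a nonnegative diagonal $\mW$ such that $\mA^\top\mW\mA$ has condition number at most $(1+\eps)\ks_i(\mA)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:mpc} with $\mP_i=\mzero$ and $\mC_i=a_ia_i^\top$. For $k=1,2,\dots$, try $\omega=(1+\eps)^k$ with failure probability $\delta/(2k^2)$, until weights are returned. This happens for some $\omega\le(1+\eps)\ks_i(\mA)$. Finally, divide $\eps$ by a constant.
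\end{proof}

\subsection{Matrix-dictionary recovery}\label{ssec:dict}

We use the assumptions of \cite[Theorem 7]{JLM23}, with two changes. We do not need the dictionary in factored form, and we take the solver to be symmetric.

\begin{assumption}\label{assume:dict}
We know $\alpha,\beta$ with $\mB\preceq\mM(\one)\preceq\alpha\mB$ and $\id\preceq\mB\preceq\beta\id$. Both $\tmv(\mB)$ and the access time of $\{\mM_i\}$ are at most $\cT$. For all $w\ge0$, $\lambda>0$ and $0<\eta\le\frac12$, in time $\cT\log\frac1\eta$ we can construct and apply a symmetric linear operator $\mS$ such that, for all $y$,
\[
\norm{\mS y-(\mM(w)+\lambda\id)^{-1}y}\le\eta\norm{(\mM(w)+\lambda\id)^{-1}y}.
\]
\end{assumption}

The solver is used only for the following change of basis, which we construct in Appendix~\ref{app:deferred}.

\begin{lemma}\label{lem:whiten}
Suppose that $\id\preceq\mM(w_0)\preceq4^K\id$ for an integer $K\ge1$. Under Assumption~\ref{assume:dict}, we can apply in time $O(K^2\cT)$ a symmetric matrix $\mS$ with $\id\preceq\mS\mM(w_0)\mS\preceq225\,\id$.
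\end{lemma}

\begin{theorem}\label{thm:dict}
Fix $\gamma>0$. Under Assumption~\ref{assume:dict}, with probability at least $1-\delta$ we can find $w\ge0$ with $\mB\preceq\mM(w)\preceq(1+\eps)\ks\mB$ in time $\tO(\cT\cdot(\ks)^{1/2+\gamma})$. The value $\ks$ need not be known.
\end{theorem}
\begin{proof}
Fix a guess $\kappa\ge1$. We give a procedure that either satisfies \eqref{eq:dict} with $(1+O(\eps))\kappa$ in place of $\kappa$, or correctly reports that $\kappa<\ks$. The theorem then follows by the search in the proof of Corollary~\ref{cor:inner}.

\medskip\noindent\textbf{A single phase.} Suppose that we know $w_0$ with $\mB\preceq\mM(w_0)\preceq4\kappa\mB$. Replace $\mB$ by $\mS\mB\mS$ and each $\mM_i$ by $\mS\mM_i\mS$, with $\mS$ from Lemma~\ref{lem:whiten}. This does not change \eqref{eq:dict}. Now $\id\preceq\mM(w_0)$ and $\frac1{4\kappa}\id\preceq\mB\preceq225\,\id$. Define an instance of width $\omega=225\kappa/\eps$ by
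\[
\mQ_i=\mC_i=\mM_i/\eps,\qquad\mH=\kappa\mB/\eps.
\]
By Fact~\ref{fact:poly}, there is a polynomial $\mF$ in $\mB$ of degree $\tO(\sqrt\kappa)$ with $(1-\eps)\mB\preceq\eps\mF^2\preceq\mB$. Apply Theorem~\ref{thm:core} with $\chi=225/\eps$. This takes time $\tO(\cT\kappa^{1/2+\gamma})$.

Any solution of \eqref{eq:dict} can serve as $\ws$, so a report of infeasibility shows that \eqref{eq:dict} is infeasible. Otherwise we obtain $w$ with
\[
\frac{1-\eps}{1+\eps}\mB\preceq\eps\id+\mM(w)\preceq\mM(w+\eps w_0)\preceq(1+5\eps)\kappa\mB.
\]
The phase returns $\frac{1+\eps}{1-\eps}(w+\eps w_0)$, which achieves the factor $(1+O(\eps))\kappa\le2\kappa$.

\medskip\noindent\textbf{Homotopy.} Let $\mB_\lambda:=\mB+\lambda\mM(\one)$. If $w$ satisfies \eqref{eq:dict} for $\mB$, then $w+\lambda\one$ satisfies it for $\mB_\lambda$. So infeasibility for any $\mB_\lambda$ implies $\kappa<\ks$.

The weights $2\cdot\one$ achieve the factor $2$ for $\mB_1$. Starting from $\lambda=1$, halve $\lambda$ until it is at most $1/\alpha$, and then set it to $0$. Run one phase for each new value. Consecutive values $\lambda>\lambda'$ satisfy $\mB_{\lambda'}\preceq\mB_\lambda\preceq2\mB_{\lambda'}$, so the output of each phase is a valid $w_0$ for the next. There are $O(\log(2\alpha))$ phases. In each of them $\id\preceq\mM(w_0)\preceq8\kappa\alpha\beta\,\id$, so Lemma~\ref{lem:whiten} applies with $K=\tO(1)$.
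\end{proof}

\subsection{Semi-random linear regression}

In the semi-random model of \cite[Section 7]{JLM20}, an unknown well-conditioned matrix $\mA_g$ is hidden among the rows of $\mA$. Suppose that we observe $b=\mA x_{\mathrm{true}}+\xi$ with $\xi\sim\mathcal N(0,\sigma^2\id)$. Least squares on the hidden rows has risk $\E\norm{x-x_{\mathrm{true}}}^2=\sigma^2\Tr((\mA_g^\top\mA_g)^{-1})$. The guarantee in \cite{JLM20} is relative to the upper bound $\sigma^2d/\lambda_{\min}(\mA_g^\top\mA_g)$. We can compete with the risk itself.

\begin{corollary}\label{cor:risk}
Let $\mA$ have no zero rows. Suppose that we know $\mu,\kappa,r>0$ with $\mu\id\preceq\mA_g^\top\mA_g\preceq\kappa\mu\id$ and $\Tr((\mA_g^\top\mA_g)^{-1})\le r$. With probability at least $1-\delta$, in time $\tO(\nnz(\mA)\sqrt\kappa)$ we can find a nonnegative diagonal $\mW$ such that $\mA^\top\mW\mA$ has condition number $O(\kappa/\eps)$, and the minimizer of $\lVert\mW^{1/2}(\mA x-b)\rVert$ has risk at most $(1+\eps)\sigma^2r$.
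\end{corollary}
\begin{proof}
Scale so that $\mu=1$, and let $\mX(w):=\sum_iw_ia_ia_i^\top$. The indicator vector of the hidden rows is feasible for both of the following calls.

Theorem~\ref{thm:mpc}, with $\mP_i=e_ie_i^\top$, $\mC_i=a_ia_i^\top$ and $\omega=\kappa$, gives $w'$ with $\mX(w')\succeq\id$. Next, apply Proposition~\ref{prop:trace} to the isotropic instance with $\omega=\kappa/\eps$, $\mC_i=a_ia_i^\top/\eps$ and $\mQ_i=\mC_i\oplus\omega e_ie_i^\top$, taking $\mZ=\eps^{-1/2}\id$ and $\theta=r$. This gives $w''$ with $\Tr((\eps\id+\mX(w''))^{-1})\le(1+\eps)r$. Both vectors have entries at most $1+\eps$, and both $\mX(w')$ and $\mX(w'')$ are at most $(1+\eps)\kappa\id$.

Let $w:=w''+\eps w'$, $\mW:=\diag(w)$ and $\mX:=\mX(w)$. Then $\eps\id+\mX(w'')\preceq\mX\preceq(1+\eps)^2\kappa\id$, which bounds the condition number. The risk is
\[
\sigma^2\Tr\big(\mX^{-1}\mA^\top\mW^2\mA\mX^{-1}\big)\le\sigma^2\norm w_\infty\Tr\mX^{-1}\le(1+\eps)^3\sigma^2r.
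\]
Dividing $\eps$ by a constant finishes the proof.
\end{proof}

\appendix

\section{Deferred proofs from Sections~\ref{sec:single} and~\ref{sec:apps}}\label{app:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Since $\mC(\ws)\preceq\omega\id$, we have $\ip{\ws}{g(y)}\le\omega\norm y^2$. So $\xi^+$ is a state.

For vectors $a,e$ and a scalar $\sigma>0$, let $\phi(a,\sigma):=\norm a^{2q}/(q\sigma^{q-1})$ and $W:=(\norm a^2/\sigma)^{q-1}$. We claim that
\begin{equation}\label{eq:scalar}
\phi\big(a+e,\ \sigma+8q^2\norm e^2\big)\le\phi(a,\sigma)+2Wa^\top e+15q(W+\zeta)\norm e^2.
\end{equation}
Suppose first that $\norm e\le\norm a/q$. On the segment from $a$ to $a+e$, the Hessian of $\phi(\cdot,\sigma)$ has norm at most $4q(1+1/q)^{2q-2}W\le30qW$. Since $\phi$ is nonincreasing in $\sigma$, Taylor's theorem gives \eqref{eq:scalar}.

Suppose instead that $\norm e>\norm a/q$. Then $\norm{a+e}^2\le4q^2\norm e^2$, so the left side of \eqref{eq:scalar} is at most $4q\cdot2^{1-q}\norm e^2\le4q\zeta\norm e^2$. On the right side, $\phi(a,\sigma)\ge0$ and $2Wa^\top e\ge-2qW\norm e^2$. This proves the claim.

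Apply \eqref{eq:scalar} with $a=\mC_i^{1/2}u$, $e=\mC_i^{1/2}y$ and $\sigma=s_i$, and sum over $i$. By \eqref{eq:wx} and \eqref{eq:normalize},
\[
\lmax\big(\mQ(w(\xi)+\zeta\one)\big)\le(1+\eps)^2\omega+4n\zeta\le2\omega,
\]
so $\ip{w(\xi)+\zeta\one}{g(y)}\le2\omega\norm y^2$. Therefore
\[
\Phi(\xi^+)\le\Phi(\xi)+\nabla_u\Phi(\xi)^\top y+(1+30q\omega+8q^2\omega)\norm y^2.
\]
Since $q\ge20$, the last coefficient is at most $L$. Substituting $y$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:whiten}]
Write $\mM:=\mM(w_0)$ and $\mS_\star:=\sum_{k=0}^K2^k(\mM+4^k\id)^{-1}$. An eigenvalue $\mu\in[1,4^K]$ of $\mM$ corresponds to the eigenvalue $\sum_k(t_k+1/t_k)^{-1}$ of $\mM^{1/2}\mS_\star$, where $t_k:=2^k/\sqrt\mu$. Some $t_k$ lies in $[\frac12,1]$, and the $k$-th term is at most $\min\{t_k,1/t_k\}$. So the sum lies in $[\frac25,4]$.

Let $\mS'$ be obtained from $\mS_\star$ by replacing each inverse with the operator of Assumption~\ref{assume:dict}, for $\eta=2^{-K}/30$. The operator norm of $\mM^{1/2}(\mS'-\mS_\star)$ is at most $2^K\eta\sum_k2^{-k}\le\frac1{15}$. Hence, for $\mS:=3\mS'$, all singular values of $\mM^{1/2}\mS$ lie in $[1,15]$.
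\end{proof}

\end{document}
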